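# Bounded Envy and Bounded Pareto Error in Dynamic Fair Division of a Known Number of I.I.D. Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $T$ indivisible items must be given, on arrival, to one of $n$ additive agents. The value vectors are i.i.d. from a distribution $D$ on $[0,1]^n$ in which agents may be correlated and have positive means. Zeng and Psomas showed that Pareto efficiency is compatible with a strong fairness guarantee if $D$ is known, has finite support, and stays fixed as $T$ grows.

We give an algorithm that needs none of these three assumptions, but is told $T$ and a failure probability $\delta\le1/2$. With probability $1-\delta$, its envy is $O_n(\Gamma\log(1/\delta))$, where $\Gamma$ is the largest ratio between two agents' means, and no reallocation improves every agent by more than $O_n(\log(1/\delta))$. Neither bound grows with $T$. For each fixed $D$, a variant is EF1 with probability tending to one, while its Pareto error grows as slowly as desired.

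Some Pareto error is necessary. For unknown $D$, the order $\log(1/\delta)$ is optimal when $T$ is large. For a known $D$ that depends on $T$, exact efficiency can force envy $\Omega(\sqrt T)$. When $D$ is known and fixed, we prove the exact guarantee of Zeng and Psomas for arbitrary support.

## 1 Introduction

A food bank has to place each donation before it sees the next one. It would like no recipient to prefer another's share, and it would like no reshuffling of the donations to help everyone. Zeng and Psomas [12] (journal version [3]) showed that these goals conflict on worst-case inputs. Their main positive theorem reconciles them for i.i.d. items, even when agents are correlated. The allocation is Pareto efficient ex post, and for each pair of agents it is either envy-free up to one item (EF1) or envy-free with high probability.

That theorem needs an exact description of a finitely supported distribution. It also takes effect only beyond a horizon that depends on the distribution, and the authors ask what is possible when the distribution may depend on $T$. In that regime their analysis gives envy $\tilde O(\sqrt T)$. *Can envy and inefficiency both be kept independent of $T$, with no knowledge of the distribution?*

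### 1.1 Our Contributions

Let $\mu_i>0$ be agent $i$'s mean value and let $\mu=\min_i\mu_i$. The *Pareto error* of an allocation is the largest $g$ such that some fractional allocation of the same items raises every agent's utility by at least $g$.

**Theorem 1.** *For every $n$ there are a constant $C$ and an online algorithm with the following property. The algorithm is given $T$ and $\delta\in(0,1/2]$, but nothing about $D$. For every $D$ on $[0,1]^n$ with positive means, with probability at least $1-\delta$ the final allocation satisfies:*

* *(a) Each agent $i$ envies each other agent by at most $C(\mu_i/\mu)\log(1/\delta)$.*
* *(b) The Pareto error is at most $C\log(1/\delta)$. A fractional reallocation that hurts nobody improves agent $i$ by at most $C(\mu_i/\mu)\log(1/\delta)$.*
* *(c) The allocation of the items after time $t_0$ is exactly Pareto efficient, where $t_0$ depends on $D$ and $\delta$ but not on $T$.*

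When the means are equal, the bounds in (a) and (b) do not depend on $D$ at all.

For fixed $D$, a slightly larger Pareto error removes almost all envy. Call agents $i,k$ *proportional* if $v_k=cv_i$ almost surely for a constant $c$.

**Theorem 2.** *Let $r(T)\le\log T$ be integers tending to infinity. There is an algorithm, given $T$ but not $D$, such that for every fixed $D$ with positive means the following holds with probability tending to one. The allocation is EF1, no agent envies an agent who is not proportional to her, and the Pareto error is $O_n(r(T))$.*

If $D$ is known and fixed, efficiency need not be relaxed.

**Theorem 3.** *For every known $D$ on $[0,1]^n$ with positive means, there is an algorithm, not given $T$, that is Pareto efficient with probability one. For each pair $i,k$, either $i$ envies $k$ by at most one item with probability one, or $i$ does not envy $k$ with probability $1-e^{-\Omega_D(T)}$ as $T\to\infty$.*

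Section 5 shows that exact efficiency cannot be kept in the other two settings. The table gives a summary, with $\Gamma=\max_i\mu_i/\mu$.

| Distribution | Lower bound | Upper bound |
|---|---|---|
| Known, fixed | Envy-freeness can be impossible [12] | Efficient, and EF1 or envy-free w.h.p. (Theorem 3) |
| Unknown, fixed; $T$ known | Pareto error $\Omega(\log\frac1\delta)$ or linear envy (Theorem 11) | EF1 w.h.p., arbitrarily slowly growing Pareto error (Theorem 2) |
| May depend on $T$; $T$ known | Exact efficiency forces envy $\Omega(\sqrt T)$ (Theorem 12) | Envy $O_n(\Gamma\log\frac1\delta)$, Pareto error $O_n(\log\frac1\delta)$ (Theorem 1) |

The idea behind Theorem 1 is as follows. Items go to the agent with the highest weighted value, and the weights must be learned. Re-estimating them typically moves them by $t^{-1/2}$ at time $t$, which costs a constant amount of efficiency whenever $t$ doubles. To avoid paying $\log T$ times, we use a short pilot sample to measure a *width* $w_{ik}$ for each pair. This is the range over which their relative log-weight can move while everyone's spending stays roughly equal.

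A small tilt of the budgets protects the pair from envy by a margin proportional to $w_{ik}$ per item. We can therefore stop balancing the pair at time about $w_{ik}^{-2}$. Until then, balancing it moves the weights by only $O(w_{ik})$ at a time. The costs for each pair form a geometric series.

### 1.2 Related Work and Roadmap

Dickerson et al. [5] and Bai and Gölz [1] obtain envy-free and efficient allocations by maximizing welfare or weighted welfare, under regularity conditions on the distribution.

For unknown $D$, the PACE dynamics of Gao, Kroer and Peysakhovich [7] converge to a market equilibrium. Their rates correspond to envy $\tilde O(\sqrt T)$. Yang, Kumar and Kroer [11] prove that a greedy rule has time-averaged regret $\tilde O(1/T)$ for generalized-mean welfare. Like [7], we work with the dual of the Eisenberg–Gale program.

Halpern, Psomas, Verma and Xie [9] study envy alone. They obtain $O_n(\sqrt{\log T})$ with high probability against an oblivious adversary. When all values $v_{it}$ are i.i.d., across agents as well as items, they obtain constant envy for unknown distributions that may depend on $T$. Their failure probability in that special case is polynomially small, which is better than what Theorem 1 gives for constant envy. Theorem 1 allows correlated, non-identical agents and also bounds the Pareto error. The idea of ending with a short correction phase is taken from [9].

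Unequal budgets, indifference graphs and greedy allocation inside cliques come from [12]. Theorem 3 adapts that argument, and our budget tilt is a quantitative counterpart of its budget changes.

**Roadmap.** Section 2 fixes notation. Section 3 gives the algorithms and proves Theorems 1–3 from three structural statements, which are proved in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

There are $n\ge2$ agents. Item $t$ has value vector $v_t\sim D$, and $A_i$ is agent $i$'s final bundle. The envy of $i$ for $k$ is $\max\{v_i(A_k)-v_i(A_i),0\}$. An allocation is EF1 if any such envy can be removed by deleting one item from $A_k$. It is Pareto efficient if no allocation helps some agent and hurts none.

We write $\|\cdot\|$ for the maximum norm and $y(S)=\sum_{i\in S}y_i$. Implicit constants depend only on $n$, unless stated otherwise.

**Prices and loss.** For $z\in\mathbb R^n$, the *price* of an item is $p_z(v)=\max_ie^{z_i}v_i$. The *loss* of an allocation is
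$$L_z(A)=\sum_tp_z(v_t)-\sum_ie^{z_i}v_i(A_i).$$
Every item contributes a nonnegative amount to it. For every fractional allocation $X$,
$$\sum_ie^{z_i}\big(v_i(X_i)-v_i(A_i)\big)\le L_z(A).\tag{1}$$
In particular, zero loss implies Pareto efficiency.

**Rules.** A *$z$-rule* gives each item to an agent attaining $p_z(v)$. It breaks ties by a priority order, drawn afresh from a fixed distribution over orders. If $x_i(v)$ is the probability that $i$ wins, her *spending* is $y_i=\mathbb E[p_zx_i]$. Thus
$$y_i\le e^{z_i}\mu_i\le\sum_ly_l.\tag{2}$$
The next two lemmas hold for any distribution on $[0,1]^n$, including the empirical distribution of a sample.

**Lemma 4.** *The function $\Phi(z)=\mathbb E\,p_z$ is convex, and $\partial\Phi(z)$ is the set of spending vectors of $z$-rules. If all means are positive, some rule has spending $\mathbf 1$.*

*Proof.* Each $p_z(v)$ is convex in $z$. The derivative of $\Phi$ in direction $c$ is $\mathbb E[p_z\max\{c_i:i\text{ attains }p_z\}]$. This is the maximum of $\langle c,y\rangle$ over $z$-rules, attained by ordering agents according to $c$. So the two compact convex sets have the same support function. Finally, $\Phi(z)\ge\frac1n\sum_ie^{z_i}\mu_i$, so $\Phi(z)-\sum_iz_i$ has a minimizer. ∎

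**Lemma 5.** *Let a $z$-rule and a $z'$-rule have spending $y$ and $y'$. Put $d=z'-z$ and $S=\{i:d_i>a\}$, where $a\ge0$. Then $y'(S)-y(S)\ge\sum_{i\in S}d_iy_i$.*

*Proof.* Suppose the first rule can give an item of positive price to $i\in S$. For $l\notin S$ we have $e^{z'_l}v_l\le e^ap_z<e^{d_i}p_z=e^{z'_i}v_i$. So the second rule gives the item to a member of $S$, at a price of at least $(1+d_i)p_z$. ∎

**Samples.** Hats denote quantities computed under a sample's empirical distribution. A sample is *$\eta$-accurate* if $\|\hat y-y\|\le\eta$ for every rule with $\min\{\|y\|,\|\hat y\|\}\le2$. This is a uniform condition, so it covers rules chosen after the sample is seen.

We use the following standard bound. Let $f$ take values in $[0,1]$ and let $\mathcal W$ be a suitably measurable class of sets of finite VC dimension. For $m$ independent draws and $x\ge1$, with probability at least $1-e^{-x}$,
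$$\sup_{W\in\mathcal W}\big|(\hat{\mathbb E}-\mathbb E)[f\mathbf 1_W]\big|\le C\Big(\sqrt{x\,\mathbb Ef^2/m}+x/m\Big),\tag{3}$$
where $C$ depends only on the VC dimension. This combines the expectation bound of [10, Theorems 2.6.7 and 2.14.1] with Bousquet's inequality [4].

**Lemma 6.** *There is $C_0=C_0(n)$ such that, for $\kappa\ge1/\mu$, $0<\eta\le1$ and $x\ge1$, a sample of at least $C_0\kappa x/\eta^2$ items is $\eta$-accurate with probability at least $1-e^{-x}$.*

*Proof.* Under a fixed priority order, the items won by $i$ form an intersection of $n-1$ open or closed half-spaces. Apply (3) to these sets with $f=v_i$, noting that $\mathbb Ev_i^2\le\mu_i$. Take a union bound over $i$ and average over orders. For large $C_0$, every rule then satisfies
$$|\hat y_i-y_i|\le \frac{\eta}{4n}e^{z_i}\mu_i\le\frac{\eta}{4n}\sum_ly_l .$$
If $\|y\|\le2$ or $\|\hat y\|\le2$, this gives $\sum_ly_l\le4n$, and the claim follows. ∎

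We also use Chernoff's bound in this form. A sum of independent $[0,1]$ variables with total mean $M$ is at least $2M+x$ with probability at most $e^{-x}$. It is at most $M/2-x$ with probability at most $e^{-x}$.

## 3 Fairness and Efficiency Together

### 3.1 Warm-up: A Known Distribution with Arbitrary Support

In this subsection constants may depend on $D$. A *policy* $x$ maps value vectors measurably to probability vectors over agents. Write $v_i(x_k)=\mathbb E[v_ix_k]$.

A *clique policy* is a policy together with weights $\beta_i>0$ and a partition of the agents into cliques, such that:

* $v_i(x_i)>0$ for every $i$;
* if $i,k$ share a clique, then $x_i=x_k$, and $\beta_iv_i=\beta_kv_k$ almost surely on $\{x_i>0\}$;
* otherwise $v_i(x_i)>v_i(x_k)$.

This is the CISEF property of [12], stated for a general distribution. Section 4 proves the following.

**Proposition 7.** *Every $D$ with positive means has a clique policy that almost surely gives items only to agents maximizing $\beta_iv_i$.*

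*Clique rounding* draws an agent from $x(v)$ and gives the item to the member $k$ of her clique with the least $\beta_kv_k(A_k)$. Ties go to the lowest index. We will need it from a nonempty starting allocation.

**Lemma 8.** *Fix a clique policy. Start from an allocation with envy $o(r)$, in which the members of each clique have the same weighted value for every item that the clique holds. Allocate $r$ fresh items by clique rounding. With probability $1-e^{-\Omega(r)}$, the result has no envy between cliques and is EF1 inside cliques. From an empty start, EF1 inside cliques holds with probability one.*

*Proof.* The poorest member of each clique is determined before the item arrives. Let $N_k$ count the rounds in which $k$ is the poorest in her clique $G$. Fix a small $h>0$. By Azuma's inequality, with probability $1-e^{-\Omega(h^2r)}$, every $v_i(A_k)$ increases by $N_k|G|v_i(x_k)\pm hr$.

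The spread of weighted utilities in $G$ never exceeds the larger of its initial value and $\max_i\beta_i$, so it is $o(r)$. The number $\beta_kv_k(x_k)>0$ is common to all members. Hence the $N_k$ for $k\in G$ differ by $O(hr)$, and they sum to $r$. It follows that $v_i(A_k)$ increases by $rv_i(x_k)\pm O(hr)$.

For small $h$, this removes all envy between cliques and gives every agent a new item. When $k$ received her last item she was the poorest in her clique. Deleting that item therefore removes all envy for her inside the clique. From an empty start, an agent who receives nothing is not envied. ∎

*Proof of Theorem 3.* Apply clique rounding to the policy of Proposition 7. The loss at $z=\log\beta$ is zero almost surely, and Lemma 8 gives the fairness guarantee. ∎

### 3.2 Beyond Known Distributions: Lazy Pricing

Fix the constants
$$\alpha=\frac1{100n^2},\qquad\varepsilon=\frac\alpha4,\qquad\eta_0=\frac\alpha{200},\qquad\varphi=\frac\alpha{8n}.$$

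**Widths.** Take an $\alpha$-accurate *pilot* sample. Let $Q$ be the set of $z$ for which some $z$-rule has pilot spending within $2\alpha$ of $\mathbf 1$. Every rule with true spending within $\alpha$ of $\mathbf 1$ has $z\in Q$.

By Lemma 4, $Q$ is nonempty. It is closed because a subdifferential has a closed graph. By Lemma 5 with $a=0$, applied to the pilot, its diameter is at most $8n\alpha<1$.

For each of the $n^2$ ordered pairs $(i,k)$, choose $z^{ik}\in Q$ maximizing $z_i-z_k$. Let $z^\circ$ be the average of these points. Define the *room* and the *width* by
$$\rho_{ik}(z)=(z^{ik}_i-z^{ik}_k)-(z_i-z_k),\qquad w_{ik}=\max_{z\in Q}(z_i-z_k)-\min_{z\in Q}(z_i-z_k).$$
Widths are symmetric and satisfy the triangle inequality. The room is affine, is nonnegative on $Q$, and equals $w_{ik}$ at $z^{ki}$. Hence
$$\rho_{ik}(z^\circ)\ge w_{ik}/n^2.\tag{4}$$

The next lemma says that room protects against envy. It is proved in Section 4.

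**Lemma 9.** *Suppose the pilot is $\alpha$-accurate, and so is the sample formed by all $T$ items. Let $z\in Q$, and let $A$ be any allocation with $U_l:=e^{z_l}v_l(A_l)\ge(1-\alpha)T$ for all $l$. Then, for all $i,k$,*
$$e^{z_i}\big(v_i(A_k)-v_i(A_i)\big)\le U_k-U_i-\varepsilon T\rho_{ik}(z)+2L_z(A).$$

**Updates.** The *tilted spending* of a $z$-rule is $q=y-\varepsilon(z-z^\circ)$. If $q_i=q_k$, then
$$y_k-y_i=\varepsilon\rho_{ik}(z)-\varepsilon\rho_{ik}(z^\circ).$$
In view of Lemma 9 and (4), equal tilted spending leaves a margin of $\varepsilon w_{ik}/n^2$ per item. We will equalize $q$ only within groups of agents whose margins are still too small.

An *update* takes an anchor $z$, a target $b\in\mathbb R^n$, a penalty $\lambda\ge0$, a partition $\mathcal G$ of the agents into groups, and a sample. It finds $z'$ minimizing
$$\hat\Phi(z')-\langle b,z'\rangle-\varepsilon\sum_iH(z'_i-z_i^\circ)+\lambda\sum_{G\in\mathcal G}\Big|\sum_{i\in G}(z'_i-z_i)\Big|.\tag{5}$$
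Here $H(0)=0$, and $H'(u)$ is $u$ clipped to $[-1,1]$. Let $w(\mathcal G)$ be the largest width between two agents in the same group. The following is also proved in Section 4.

**Lemma 10.** *Suppose the pilot is $\alpha$-accurate, the sample is $\eta$-accurate, and $\eta$, $\lambda$ and $\|b-\mathbf 1\|$ are all at most $\alpha/4$.*

* *(i) The update yields $z'\in Q$, a $z'$-rule with tilted spending $q'$, and a new target $b'$, such that $\|q'-b'\|\le\eta$ and $\|b'-b\|\le\lambda$. The vector $b'-b$ is constant on each group. The rule's true spending is within $\alpha$ of $\mathbf 1$.*
* *(ii) If also $z\in Q$ and some $z$-rule satisfies $\|q-b\|+\eta<\lambda$, then $\|z'-z\|\le n\,w(\mathcal G)$.*

The algorithm uses integers $C_1,K,J_0$ that depend only on $n$. The proof chooses them large, in that order. Let $\Lambda=\log(C_*/\delta)\ge1$ for a large $C_*=C_*(n)$. If a step is undefined, the remaining items are allocated arbitrarily.

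**Algorithm 1: Lazy Pricing.**

1. **Scale.** Allocate arbitrarily until the first time $\tau$ at which every agent values the set of items seen so far at $3\Lambda$ or more. Set $\kappa=\tau/\Lambda$ and $m=\lceil C_0\kappa\Lambda/\eta_0^2\rceil$. Restart the clock, and let $T$ now denote the number of remaining items. Let $J$ be the largest integer with $4^{J+1}m\le T$. If $J<J_0$, allocate everything arbitrarily. Otherwise set $R=C_1m2^J$.

2. **Pilot.** Allocate $m$ items arbitrarily and use them as the pilot. Run an update on them with target $b^0=\mathbf 1$ and $\lambda=0$. Call the result rule $0$.

3. **Schedule.** Let $\mathcal G_j$ consist of the connected components of the graph that links $i,k$ when $w_{ik}\le K2^{-j}$. Let $j_{ik}$ be the first $j\in\{0,\dots,J\}$ with $w_{ik}>K2^{-j}$, or $J$ if there is none. Call $0$, $J$ and all $j_{ik}$ *critical*. Set
$$h_j=(4/3)^{\text{distance from }j\text{ to the nearest critical index}},\qquad \eta_j=\eta_02^{-j}h_j .$$

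4. **Blocks.** For $j=0,\dots,J-1$, allocate a block of $4^jm$ items by rule $j$, whose log-weights are $z^j$. Then run an update on this block with anchor $z^j$, target $b^j$, penalty $5\eta_j$ and partition $\mathcal G_j$. This gives rule $j+1$ and target $b^{j+1}$. Block $J$ uses rule $J$ and lasts until $R$ items remain.

5. **Correction.** Put $z=z^J$, $b=b^J$ and $g=b+\varepsilon(z-z^\circ)$. Agent $i$'s *surplus* at time $t$ is $s_i(t)=e^{z_i}v_i(A_i^t)-tg_i$, where $A_i^t$ contains the items she has received since the restart. In each remaining round, rank the agents $1,\dots,n$ by decreasing surplus. Run an update on block $J$ with anchor $z$, target $(b_i+\varphi\,\mathrm{rank}_i)_i$, penalty $\alpha/4$ and partition $\mathcal G_J$. Use the resulting rule for this round only.

### 3.3 Proof of Theorem 1

We show that, with probability $1-O(e^{-\Lambda})$, there is a vector $z$ such that for all $i,k$,
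$$\frac1{2\mu_i}\le e^{z_i}\le\frac{2n}{\mu_i},\qquad L_z(A)=O(\Lambda/\mu),\qquad e^{z_i}\big(v_i(A_k)-v_i(A_i)\big)\le O(\Lambda/\mu).\tag{6}$$
This gives (a). By (1) it also gives (b), since the largest weight is at least $1/(2\mu)$. We choose $C_*$ so that the failure probability is at most $\delta/2$.

**The initial items.** View the input as a prefix of an infinite sequence. Chernoff's bound at times $\lfloor\Lambda/\mu\rfloor$ and $\lceil8\Lambda/\mu\rceil$ shows that $1/\mu\le\kappa\le9/\mu$, except with probability $O(e^{-\Lambda})$. So $m=\Theta(\Lambda/\mu)$.

With a failure probability of the same order, the first $O(\Lambda/\mu)$ items are worth $O(\mu_i\Lambda/\mu)$ to each agent $i$. Their allocation therefore changes the last two quantities in (6) by only $O(\Lambda/\mu)$. If the input ends in Step 1, or if $J<J_0$, this already proves (6) with $e^{z_i}=1/\mu_i$.

Otherwise we condition on Step 1 and ignore its items. The remaining items are still i.i.d. from $D$. For large $J_0$ we have $R\le T/2$, so block $J$ has between $4^Jm$ and $16\cdot4^Jm$ items. Until (6) is established, implicit constants do not depend on $K$ or $J_0$.

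**The good event.** We have $3/8\le\eta_{j+1}/\eta_j\le2/3$, and hence
$$\sum_{l\ge j}\eta_l\le3\eta_j,\qquad\sum_{l\le j}4^l\eta_l\le3\cdot4^j\eta_j.\tag{7}$$
Let $y^j$ and $q^j$ be the true and tilted spending of rule $j$. We require that:

* the pilot is $\eta_0$-accurate;
* the last $R$ items and the full set of $T$ items are each $\alpha$-accurate;
* each block $j$ is $\eta_j$-accurate;
* the realized spending per item $\tilde y^j$ in block $j$, at prices $p_{z^j}$, is within $\eta_j$ of $y^j$.

The first two requirements fail with probability $O(e^{-\Lambda})$ by Lemma 6. Given the pilot, the $\eta_j$ are fixed, and the third fails for block $j$ with probability at most $e^{-\Lambda h_j^2}$.

For the fourth, accuracy of the earlier samples gives $\|y^j\|\le2$, as checked in the next paragraph. By (2), each item then contributes at most $2n\kappa$ to an agent's spending, with second moment at most $4n^2\kappa$. For large $C_0$, Bernstein's inequality bounds the failure probability by $2ne^{-\Lambda h_j^2}$.

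There are at most $n^2+2$ critical indices, so $\sum_je^{-\Lambda h_j^2}=O(e^{-\Lambda})$. Thus the total failure probability does not grow with $J$.

**The targets.** By induction, Lemma 10(i) applies to every block update and gives
$$z^j\in Q,\qquad\|y^j-\mathbf 1\|\le\alpha,\qquad\|q^j-b^j\|\le3\eta_j,\qquad\|b^j-\mathbf 1\|\le15\eta_0\le\alpha/8 .$$
Here we used $\eta_j\le3\eta_{j+1}$ and (7). Together with (2), this gives the weight bounds in (6) for $z=z^J$. Since $3\eta_j+\eta_j<5\eta_j$, Lemma 10(ii) also applies. By the triangle inequality for widths,
$$\|z^{j+1}-z^j\|\le n\sum_{(i,k):\,j<j_{ik}}w_{ik}.\tag{8}$$

By (7), $\|b-b^j\|$ and $\|q^J-q^j\|$ are $O(\eta_j)$. Apply Lemma 5 with $d=z-z^j$ and $S=\{i:d_i>0\}$. It gives
$$q^J(S)-q^j(S)\ge\sum_{i\in S}d_i(y_i^j-\varepsilon)\ge\tfrac12\sum_{i\in S}d_i .$$
The same argument works with the two rules exchanged. Therefore
$$\|z-z^j\|=O(\eta_j),\qquad\|y^J-y^j\|=O(\eta_j).\tag{9}$$

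If $i,k$ share a group of $\mathcal G_J$, they share a group of every $\mathcal G_j$, so $b_i=b_k$. Otherwise $w_{ik}>K2^{-j_{ik}}$. Only updates with $j\ge j_{ik}$ can separate their targets, and $j_{ik}$ is critical. In this case
$$|b_i-b_k|\le30\eta_{j_{ik}}\le2^{-j_{ik}}\le w_{ik}/K.\tag{10}$$

**The correction phase.** We have $\|y^J-g\|=\|q^J-b\|\le3\eta_J$. By (9), block $j$ therefore contributes $e^{z_i-z_i^j}\tilde y_i^j-g_i=O(\eta_j)$ per item to $s_i$. The pilot has total price at most $2nm$ by accuracy, so it contributes $O(m)$. By (7), and because $J$ is critical,
$$|s_i(T-R)|\le C_2m2^J$$
for a constant $C_2$ independent of $C_1$, $K$ and $J_0$. Choose $C_1\ge8C_2/\varphi$. The last $R$ items have total price at most $2nR$, so
$$|s_i(T)|=O(m2^J)=O(T2^{-J}).\tag{11}$$

Both parts of Lemma 10 apply in each correction round. Indeed, the target is within $\alpha/4$ of $\mathbf 1$, and $4\eta_J+n\varphi<\alpha/4$. So the rule used has log-weights $z'$ with
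$$\|z'-z\|\le n^2K2^{-J}.\tag{12}$$
The expected increment of $s_i$ is
$$e^{z_i-z_i'}y_i'-g_i=q_i'-b_i+O(\|z'-z\|)=\varphi\,\mathrm{rank}_i+c_G+O(K2^{-J}),$$
where $c_G$ is the same for all agents in $i$'s group.

Let $i,k$ share a group of $\mathcal G_J$, and put $Z_t=s_k(t)-s_i(t)$. Condition only on a good history up to time $T-R$. For $J_0$ large in terms of $K$, the drift of $Z$ is at most $-\varphi/2$ whenever $Z>0$. In every round, its increment has size $O(\kappa)$, mean $O(1)$ and second moment $O(\kappa)$.

We now use an exponential drift argument as in [8]. Take $\theta=c/\kappa$ with $c=c(n)$ small. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E\big[e^{\theta Z_{t+1}}\mid\text{past}\big]\le(1-\theta\varphi/4)e^{\theta Z_t}+O(\theta),$$
where the last term covers the case $Z_t\le0$. Iterating,
$$\mathbb E\,e^{\theta Z_T}\le e^{\theta(2C_2m2^J-\varphi R/4)}+O(1)=O(1).$$
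By Markov's inequality, except with probability $O(e^{-\Lambda})$,
$$s_k(T)-s_i(T)\le O(\kappa\Lambda)=O(m)\quad\text{whenever $i,k$ share a group of }\mathcal G_J.\tag{13}$$

**The loss.** The pilot loses $O(m)$, and block $J$ loses nothing. A correction item loses at most $2\|z'-z\|$ times its price. By (12), the correction phase loses $O(RK2^{-J})=O(Km)$.

Now take a block $j<J$. Put $d=z-z^j$, and let $\hat y$ be the empirical spending of rule $J$ on this block. The block was allocated optimally for $z^j$, so $\sum_i\tilde y_i^j\ge\sum_ie^{-d_i}\hat y_i$. Its loss per item at $z$ is therefore
$$\sum_i\big(\hat y_i-e^{d_i}\tilde y_i^j\big)\le\sum_i\Big((1-e^{-d_i})\hat y_i-(e^{d_i}-1)\tilde y_i^j\Big)\le\langle d,\hat y-\tilde y^j\rangle .$$
By accuracy and (9), this is $O(\eta_j\|d\|)$.

Use $\|d\|\le\sum_{l=j}^{J-1}\|z^{l+1}-z^l\|$, exchange the sums, and apply (7) and (8). The total loss of these blocks is at most
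$$O(m)\sum_{l<J}4^l\eta_l\|z^{l+1}-z^l\|\le O(m)\sum_{i,k}w_{ik}\sum_{l<j_{ik}}4^l\eta_l\le O(m)\sum_{(i,k):\,j_{ik}\ge1}w_{ik}2^{j_{ik}} .$$
Each term of the last sum is at most $2K$, by the definition of $j_{ik}$. Hence $L_z(A)=O(Km)$.

**The envy.** We have $U_i=Tg_i+s_i(T)$ and $\|g-\mathbf 1\|\le\alpha/2$. By (11), $U_i\ge(1-\alpha)T$ for large $J_0$, so Lemma 9 applies. By (4),
$$U_k-U_i-\varepsilon T\rho_{ik}(z)\le T(b_k-b_i)+s_k(T)-s_i(T)-\varepsilon Tw_{ik}/n^2 .$$

If $i,k$ share a group of $\mathcal G_J$, the right side is at most $O(m)$ by (13). Otherwise $2^{-J}<w_{ik}/K$. Then (10) and (11) bound the right side by
$$Tw_{ik}\big(O(1/K)-\varepsilon/n^2\big),$$
which is negative once $K$ is large. Lemma 9 now bounds the weighted envy by $O(Km)$. This proves (6).

**Part (c).** Let $j^*\ge J_0$ be the least integer such that $K2^{-j^*}$ is below every positive width. Put $t^*=\tau+4^{j^*+2}m$. If $J\le j^*$, the input ends by time $t^*$.

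Otherwise $w(\mathcal G_j)=0$ for all $j\ge j^*$. By Lemma 10(ii), the weights never change from block $j^*$ onward, even in the correction phase. So every item after time $t^*$ has zero loss.

Set $t^*=0$ if the pilot is inaccurate. As a function of the infinite item sequence, $t^*$ is then finite and does not depend on $T$. Choose $t_0$ with $\Pr[t^*>t_0]\le\delta/2$. ∎

### 3.4 From Bounded Envy to EF1

Distinct normalized valuations admit a strictly envy-free division [2]. We use an explicit one based on $\ell_2$ normalization, a device also used by Gagushin, Mertzanidis and Psomas [6].

*Proof of Theorem 2.* Write $r=r(T)$. Run Algorithm 1 on the first $T-r$ items with $\delta=e^{-\sqrt r}$. With probability $1-o(1)$, (6) holds, and the envy is $O_D(\sqrt r)=o(r)$. However the last $r$ items are allocated, they add at most $2nr/\mu$ to the loss. So the Pareto error is $O_n(r)$.

Let $\nu_i=(\mathbb Ev_i^2)^{1/2}$, $u_i=v_i/\nu_i$, $\bar u=\frac1n\sum_iu_i$ and $B=\max_i1/\nu_i$. Define the policy
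$$x_i(v)=\frac1n+\frac{u_i-\bar u}{nB}\ \ge\ \frac1{n^2}.$$
Since $\mathbb Eu_i^2=1$ for all $i$,
$$\mathbb E[u_i(x_i-x_k)]=\frac{\mathbb E(u_i-u_k)^2}{2nB}.$$
So $x$ is a clique policy with weights $1/\nu_i$. Its cliques are the classes of proportional agents.

The algorithm estimates the $\nu_i$ from the first $T-r$ items. It groups the agents whose estimated normalized values agree on all of those items. It then applies clique rounding to the last $r$ items, using the estimated policy.

Proportional agents are almost surely grouped together. With probability $1-o(1)$ no others are, by the law of large numbers. Inside a true class, the estimated weights identify the same poorest member as the true weights.

The estimated policy differs from $x$ uniformly by $O(T^{-1/2})$ in probability. Since $r\le\log T$, we can couple the last $r$ rounds with clique rounding of $x$ so that they agree with probability $1-o(1)$. Lemma 8 completes the proof. ∎

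## 4 The Structural Results

### Room protects against envy

*Proof of Lemma 9.* Write $L=L_z(A)$, let $P_l$ be the total $p_z$-price of $A_l$, and put $\Delta=P_k-e^{z_i}v_i(A_k)\ge0$. Since $P_k\le U_k+L$, it suffices to prove
$$\Delta+L\ge\varepsilon T\rho_{ik}(z).$$
We may assume $\rho_{ik}(z)>0$.

Put $d=z^{ik}-z$ and $\gamma=\rho_{ik}(z)/n$. Then $\|d\|\le8n\alpha$, $d_i-d_k=n\gamma$ and $\gamma\le1$. The sorted coordinates of $d$ have a gap of at least $\gamma$ between $d_k$ and $d_i$. Let $S$ be the set of agents above this gap, so $i\in S$ and $k\notin S$.

Take a $z^{ik}$-rule that witnesses $z^{ik}\in Q$. By the two accuracy assumptions, each agent's empirical spending under this rule, over all $T$ items, is at most $1+4\alpha$. So the total $p_z$-price that it gives to $S$, averaged over tie-breaking, is at most
$$e^{8n\alpha}(1+4\alpha)|S|T\le(|S|+12n^2\alpha)T .$$

On the other hand, this rule gives $S$ every item for which some $l\in S$ has $e^{z_l}v_l>e^{-\gamma}p_z$. If an item held by $S$ in $A$ fails this test, it contributes at least $(1-e^{-\gamma})p_z$ to $L$. If an item of $A_k$ fails it, the item contributes at least that much to $\Delta$. So the same total price is at least
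$$P(S)+P_k-\frac{L+\Delta}{1-e^{-\gamma}}\ \ge\ (|S|+1-n\alpha)T-\frac{L+\Delta}{1-e^{-\gamma}} .$$

Comparing the two bounds gives
$$L+\Delta\ge(1-e^{-\gamma})\frac T2\ge\frac{\gamma T}4\ge\varepsilon T\rho_{ik}(z).\qquad∎$$

### Updates move the weights very little

*Proof of Lemma 10.* Accuracy, applied to a rule with true spending $\mathbf 1$, shows that all empirical means are positive. Also $b_i>\varepsilon$ and $H(u)\le|u|$. So (5) tends to infinity as $\|z'\|\to\infty$, and it has a minimizer.

The objective is a convex function plus a continuously differentiable one. By the first-order condition and Lemma 4, some $z'$-rule has empirical spending
$$\hat y_i'=b_i+\varepsilon H'(z_i'-z_i^\circ)-\lambda\sigma_G\qquad(i\in G).$$
Here $\sigma_G\in[-1,1]$ equals the sign of $\sum_{i\in G}(z_i'-z_i)$ whenever that sum is nonzero. The update returns this rule and the target $b_i'=b_i-\lambda\sigma_G$.

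We have $\|\hat y'-\mathbf 1\|\le3\alpha/4$, so $\|y'-\mathbf 1\|\le\alpha$ and $z'\in Q$. Since $z^\circ$ is in the convex hull of $Q$, we get $\|z'-z^\circ\|<1$, and the clipping is inactive. Accuracy now gives $\|q'-b'\|\le\eta$. This proves (i).

For (ii), put $d=z'-z$. Both points lie in $Q$, so $d$ varies by at most $w(\mathcal G)$ on each group. Suppose $\max_id_i>n\,w(\mathcal G)$. The levels $a$ at which $\{i:d_i>a\}$ splits a group have total length at most $n\,w(\mathcal G)$. So for some $a\ge0$, the set $S=\{i:d_i>a\}$ is a nonempty union of groups.

Each of these groups has $\sigma_G=1$. Hence, for all $i\in S$,
$$q_i'\le b_i-\lambda+\eta<q_i .$$
The hypotheses give $y_i\ge1-\alpha>\varepsilon$, so Lemma 5 yields
$$q'(S)-q(S)\ge\sum_{i\in S}d_i(y_i-\varepsilon)>0,$$
a contradiction.

If $\min_id_i<-n\,w(\mathcal G)$, choose instead a nonempty union of groups of the form $\{i:d_i<-a\}$. There $\sigma_G=-1$ and $q_i'>q_i$. Lemma 5 with the two rules exchanged again gives a contradiction. ∎

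### Cliques for arbitrary support

*Proof of Proposition 7.* We recast the edge elimination of [12] as an extremal argument. Take a $z$-rule with spending $\mathbf 1$, and fix $\beta_i=e^{z_i}$ and $p=p_z$. For a policy $x$, write $y_i=\mathbb E[px_i]$. Draw an edge $i\to k$ between distinct agents when $v_i(x_i)=v_i(x_k)$.

Call $x$ *admissible* if it is envy-free, almost surely gives items only to maximizers of $\beta_iv_i$, has all $y_i>0$, and has $y_i=y_k$ on every edge. Any policy that gives items only to maximizers satisfies
$$\beta_iv_i(x_i)=y_i,\qquad\beta_iv_i(x_k)\le y_k.\tag{14}$$
So our $z$-rule is admissible. Choose an admissible $x$ with the fewest edges.

On an edge $i\to k$, the inequality in (14) is tight. So $\beta_iv_i=p$ almost surely on $\{x_k>0\}$. Given a nonnegative flow $f$ on the edges and a small $s>0$, move $sf_{ik}x_k/y_k$ from $k$ to $i$ along every edge. Items still go to maximizers, and strict preferences stay strict. Each $y_i$ changes by $sc_i$, where $c_i$ is the net outflow of $f$ at $i$. If $c_i\ge c_k$ on every edge, then by (14) the new policy is admissible, has no new edges, and loses every edge with $c_i>c_k$.

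First, route one unit from each vertex to each vertex that it can reach. Then $c_i$ is the number of descendants of $i$ minus the number of its ancestors, counting $i$ in both. On an edge $i\to k$ we have $c_i\ge c_k$, strictly unless $k$ can reach $i$. By minimality, every edge lies on a cycle.

Second, suppose $i\to k\to l$ with $i\ne l$, but $i\not\to l$. Then $\beta_iv_i(x_l)<y_l$. Route one unit around a cycle through $k\to l$. Spending does not change, and $k$ now holds a positive multiple of $x_l$. So the edge $i\to k$ disappears, contradicting minimality.

The graph is therefore a disjoint union of cliques. Average the policy within each clique. Every member has $\beta_iv_i=p$ on the clique's items, so her own utility is unchanged. Strict preferences between cliques survive the averaging. The result is the required clique policy. ∎

## 5 When Exact Efficiency Is Out of Reach

Both lower bounds use two agents with means in $[1/2,1]$. On these instances, Theorem 1 bounds both envy and Pareto error by $O(\log(1/\delta))$.

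**Theorem 11.** *There are two distributions, each with two item types, with the following property. Let $1\le\ell\le T/100$ be an integer. Every algorithm that is not told the distribution has, on one of the two, probability at least $4^{-\ell-1}$ of producing either envy at least $T/25$ or a Pareto-dominated allocation with Pareto error at least $\ell/8$.*

*Proof.* Both distributions produce the item $a=(1,1)$ with probability $1/4$. Otherwise $D_1$ produces $a'=(1,\frac12)$ and $D_2$ produces $(\frac12,1)$.

With probability $4^{-\ell}$, the first $\ell$ items are all of type $a$. Given this, some fixed agent receives at least $\ell/2$ of them with probability at least $1/2$. By symmetry, say it is agent 1, and take $D=D_1$. Independently, with probability at least $1/2$, at least $0.7T$ later items have type $a'$.

If agent 2 ends with fewer than $\ell/2$ items of type $a'$, her envy is at least
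$$0.35T-0.3T-\ell/2\ge T/25 .$$
Otherwise there are at least $\ell/2$ disjoint pairs, each made of an $a$ held by agent 1 and an $a'$ held by agent 2. Swapping one pair is a Pareto improvement. Trading $a'$ for three quarters of $a$ improves both agents by $1/4$. Doing so in every pair shows that the Pareto error is at least $\ell/8$. ∎

Thus the dependence on $\delta$ in Theorem 1(b) is optimal for large $T$. Also, the growing Pareto error in Theorem 2 cannot be replaced by a constant.

**Theorem 12.** *There is $c>0$ such that for every large $T$ there is a distribution with the following property. Every algorithm, even one that knows the distribution and $T$, with probability at least $1/2$ either fails to be Pareto efficient or has envy at least $c\sqrt T$.*

*Proof.* Let $v=(1,1-\xi/T)$ with $\xi$ uniform on $[0,1]$. The envy is at least $\big||A_1|-|A_2|\big|-1$. In an efficient allocation, every item of agent 2 has a smaller $\xi$ than every item of agent 1. Otherwise a swap helps agent 2 and leaves agent 1 indifferent.

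After $\lfloor T/2\rfloor$ rounds, let $\theta$ be the largest $\xi$ held by agent 2, or $0$ if she holds nothing. Let $\theta'$ be the next larger value seen so far, or $1$ if there is none. With probability $1-o(1)$, all gaps between the values seen so far, including the two end gaps, are $O(\log T/T)$. So, with probability $1-o(1)$, only $o(\sqrt T)$ later items fall in $(\theta,\theta')$.

On this event, efficiency forces $|A_2|=N+o(\sqrt T)$, where $N$ counts all items with $\xi\le\theta$. By the Glivenko–Cantelli theorem, $N=\theta T+o(T)$ with probability $1-o(1)$. So an efficient allocation has linear envy unless $\theta\in[1/4,3/4]$.

In that case, given the first half of the process, $N$ is a constant plus a binomial variable of variance $\Omega(T)$. It takes each value with probability $O(T^{-1/2})$. Hence $|N-T/2|\le c\sqrt T$ has probability $O(c)+o(1)$, and it suffices to take $c$ small. ∎

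## 6 Conclusion and Future Directions

For i.i.d. items and a known horizon, envy and Pareto error can both be bounded independently of $T$, without knowing the distribution. On some distributions, insisting on exact efficiency instead raises the envy to $\Omega(\sqrt T)$.

Three questions remain open here. The first is whether the factor $\mu_i/\mu$ in Theorem 1(a) can be removed while the Pareto error stays bounded. The second is whether both guarantees can hold without knowing $T$; our correction phase relies on it. The third concerns computation and the dependence on $n$. We have not optimized the constants, and we make no claim about the time needed to compute the widths.
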